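# Consistency of THEIA: A Short Proof and a Necessary Correction

Claude

*Autonomous unpublished manuscript*

**Abstract**

THEIA, a classification algorithm of Weber et al. [11], selects a model on one part of a dataset and returns it only if its repercussions pass a statistical test on the other part. Its consistency theorem states that an acceptable model is returned with probability tending to one. We give a three-step proof that uses only elementary probability. For discrete data, it proves the theorem for every model class, with the smoothness assumption removed. For general data, the theorem is false as printed: we give a problem that satisfies all of its assumptions and on which the probability of success tends to zero. The same three steps prove the general theorem once the countable partitions and covers in the smoothness assumption are made finite and fixed. They also handle continuous models with a compact parameter set.

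## 1 Introduction

A learning algorithm that may decline to return a model can avoid harm by always declining. A safety guarantee for such an algorithm is therefore useful only alongside a *consistency* guarantee: given enough data, the algorithm should return an acceptable model if one exists.

Weber et al. [11] state both guarantees for THEIA. Safety (their Theorem 2) follows directly from the use of held-out data. Consistency (their Theorem 3) is the substantial result. Its proof passes through six properties that determine the almost-sure limit of a discontinuous cost function on two regions of the model space.

We never need that limit. Any model whose cost is nearly minimal must *look* acceptable by a fixed margin, whichever branch of the cost function it falls in. It remains only to rule out overfitting, and this is also where the printed theorem breaks down.

**Lending example.** Suppose a bank searches a countable family of classifiers that can reproduce any pattern of decisions on its training records. Some member improves accuracy on those records and shows no additional harm there, although it is harmful on new applicants. The bank selects that member, and the held-out test rejects it. More data only changes which member is selected.

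**Contributions.** We give one short proof that THEIA is consistent **1)** for discrete data and any model class; and **2)** for arbitrary data, under a finite form of the smoothness assumption. The first case is the setting in which [11, Appendix B] carries out its calculations, and there our result is stronger than the original. We do not prove the printed statement for arbitrary data, because **3)** we show that it fails for every non-discrete feature distribution.

## 2 Problem formulation

We use the setting of [11]. The dataset $D$ consists of $n$ i.i.d. copies of $(X,Y,\widehat Y,R)$: features, a label, the prediction of a known behavior model $\beta$, and the observed repercussion. A model $\theta\in\Theta$ predicts the discrete label $\hat y$ with probability $\pi_\theta(x,\hat y)$. Three conditions hold throughout:

- Given $X$, predictions are independent of $Y$.
- Given $X$, $Y$, and the prediction, the repercussion has the same distribution under every model.
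- If $\pi_\theta(x,\hat y)>0$, then $\beta(x,\hat y)>0$.

**Quantifying repercussions.** Fix a tolerance $\tau$ and an event $C$, determined by $(X,Y)$, of probability $p>0$. Let $R^{\pi_\theta}$ be the repercussion under $\pi_\theta$, and define the real-valued objective
$$g(\theta):=\mathbf E[R^{\pi_\theta}\mid C]-\tau .$$
A model is *acceptable* if $g(\theta)\le0$. An algorithm may output NSF ("No Solution Found"), and $g(\texttt{NSF}):=0$.

**Algorithmic properties of interest.** An algorithm $a$ is *safe* at level $\delta\in(0,1)$ if $\Pr(g(a(D))\le0)\ge1-\delta$. It is *consistent* if
$$\lim_{n\to\infty}\Pr\big(a(D)\ne\texttt{NSF},\ g(a(D))\le0\big)=1. \tag{1}$$

## 3 Enforcing repercussion constraints

**Estimates of repercussions.** Each data point satisfying $C$ yields the importance sampling estimate
$$Z_\theta:=\frac{\pi_\theta(X,\widehat Y)}{\beta(X,\widehat Y)}R-\tau .$$

**Theorem 1** ([11]). *For every $\theta$, $\mathbf E[Z_\theta\mid C]=g(\theta)$.* **Proof.** See Appendix A. □

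**Bounds on repercussions.** Split $D$, independently of its contents, into $D_c$ and $D_f$ of sizes $n_c$ and $n_f$, where $N:=\min(n_c,n_f)\to\infty$. Let $m_c$ and $m_f$ count their points satisfying $C$, and let $\mathrm{Avg}_c$ and $\mathrm{Avg}_f$ average over those points. Define
$$U^+(\theta):=\mathrm{Avg}_c(Z_\theta)+2w(n_f),\qquad U(\theta):=\mathrm{Avg}_f(Z_\theta)+w(m_f),$$
where the width is either
$$w(k)=(B-A)\sqrt{\frac{\ln(1/\delta)}{2k}}\quad(\texttt{Hoeff})\qquad\text{or}\qquad w(k)=\frac{\hat\sigma\, t_{1-\delta,k-1}}{\sqrt k}\quad(\texttt{ttest}).$$
Here $[A,B]$ is a known range for the estimates, and $\hat\sigma$ is the sample standard deviation of the estimates being averaged.

**Complete algorithm.** Let $\hat\ell(\theta)$ be the sample loss on $D_c$, and let $\ell(\theta)$ be the expected loss. Fix $\xi>0$. As in the original consistency proof [11, Appendix F], $\ell_{\max}$ is a constant greater than every $\ell(\theta)$. (The pseudocode of [11] uses the largest sample loss instead. Appendix D treats that version.) Define
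$$\texttt{cost}(\theta):=\begin{cases}\hat\ell(\theta)&\text{if }U^+(\theta)\le-\xi/4,\\ \ell_{\max}+U^+(\theta)&\text{otherwise.}\end{cases}\tag{2}$$
THEIA selects a minimizer $\theta_c$ of (2). It returns $\theta_c$ if $U(\theta_c)<0$, and NSF otherwise. As is implicit in [11], the minimizer exists and is chosen measurably from $D_c$. If $m_c<2$ or $m_f<2$, we take the output to be NSF.

## 4 Theoretical results

We number the assumptions as in [11].

**Assumption 1.** *Given $C$: for* `Hoeff`*, every $Z_\theta$ takes values in $[A,B]$; for* `ttest`*, every $Z_\theta$ is normal (equivalently, its sample means are normal).*

**Assumption 2.** *$\Theta$ is a metric space. For every $D_c$, each of $g$ and* `cost` *is Lipschitz, with a common constant $K>0$, on the pieces of some countable partition of $\Theta$. For every $r>0$, each piece has a countable $r$-cover, that is, a countable subset within distance $r$ of each of its points.*

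**Assumption 3.** *Some $\theta^\star\in\Theta$ satisfies $g(\theta^\star)<-\xi$.*

**Assumption 4.** *For every $\theta$, $\hat\ell(\theta)\to\ell(\theta)$ almost surely.*

We say that Assumption 2 holds in *finite form* if the partitions and covers are finite, and the partitions and $K$ depend on neither the data nor $n$. The original proof already treats them as fixed in this way.

**Theorem 2** (Safety guarantee [11]). *Under Assumption 1, THEIA is safe at level $\delta$.* **Proof.** See Appendix A. □

**Theorem 3** (Consistency guarantee). *Suppose that Assumptions 1, 3, and 4 hold, and that either*

*(a) the distribution of a data point is discrete, or*

*(b) Assumption 2 holds in finite form.*

*Then THEIA satisfies (1).* **Proof.** See Appendix B. □

Intuitively, the test is accurate for any model chosen without seeing $D_f$, and the candidate looks acceptable by a margin on $D_c$. Either (a) or (b) ensures that part of this margin is real.

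## 5 Limits of the guarantee

We consider two questions. **RQ1:** Do Assumptions 1–4 alone imply consistency? **RQ2:** What holds outside cases (a) and (b)?

**RQ1: The printed assumptions.** They do not suffice.

**Theorem 4.** *Let $\mu$ be any non-discrete distribution on $\mathbb R^d$, and let $\delta\in(0,1)$ and $\xi>0$. There is a problem with $X\sim\mu$ and the* `Hoeff` *bound that satisfies Assumptions 1–4, and for which the probability in (1) tends to zero.* **Proof.** See Appendix C. □

The step of the original proof that fails is [11, Equation (30)]. It passes from convergence at each of countably many points to a single sample size beyond which all of the errors are small. That inference is valid for finitely many points, but not for countably many. Appendix C also shows that case (b) becomes false if we allow countable covers, countable partitions, or data-dependent partitions.

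**RQ2: Other model classes.** Case (b) is restrictive when $\Theta$ is connected, since (2) jumps across a boundary that moves with the data. The next result places the smoothness condition on the classifiers instead. It does not need normality.

**Theorem 5.** *Suppose that Assumptions 3 and 4 hold, and that $|Z_\theta|\le M$ for all $\theta$, where $M$ is a function of the data point with $\mathbf E[M^2\mid C]<\infty$. Suppose also that either $X$ is discrete, or $\Theta$ is a compact metric space and every map $\theta\mapsto\pi_\theta(x,\hat y)$ is continuous. Then THEIA satisfies (1).* **Proof.** See Appendix D. □

For `Hoeff`, Assumption 1 supplies a constant $M$. With that bound, Theorems 4 and 5 show that Assumptions 1–4 guarantee consistency for all problems with a given feature distribution *if and only if* that distribution is discrete.

## 6 Related work

**Seldonian algorithms.** Candidate selection followed by a held-out test is the design of Thomas et al. [7]. The closest earlier proof is that of Metevier et al. [3], which was adapted to classification in [10] and [11]. We take from it the comparison with $\theta^\star$ and the use of covers. We know of no earlier shortening or correction of that argument.

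**Constraints estimated from samples.** That empirical feasibility with a margin implies true feasibility is a standard principle of sample average approximation; see Wang and Ahmed [9]. Zhao et al. [12] analyze constrained policy learning under a Glivenko–Cantelli assumption. We prove directly the uniformity that we need.

**Uniform convergence.** Our treatment of discrete data uses the argument of Scheffé [4]. Theorem 5 uses the classical dominated convergence argument for uniform laws of large numbers, as in Jennrich [2]. The counterexample adapts the familiar failure of uniform convergence for classes that shatter the sample [8]. These devices are not new. Our contribution is the direct treatment of THEIA's cost function and the determination of when the printed theorem holds.

## 7 Conclusions

THEIA's consistency follows from a variance bound, one comparison of costs, and control of overfitting. Discrete data provide that control automatically. For other data it must come from the model class, and countable covers do not provide it. The safety guarantee is unaffected.

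# Appendix

## A Proofs of Theorems 1 and 2

These are the arguments of [11], condensed and included for completeness.

*Proof of Theorem 1.* Let $\bar r(x,y,\hat y)$ be the mean repercussion given the features, label, and prediction. By the three conditions in Section 2,
$$\mathbf E[Z_\theta+\tau\mid X,Y]=\sum_{\hat y:\,\beta(X,\hat y)>0}\beta(X,\hat y)\frac{\pi_\theta(X,\hat y)}{\beta(X,\hat y)}\,\bar r(X,Y,\hat y)=\mathbf E[R^{\pi_\theta}\mid X,Y].$$
The same calculation with $|R|$ gives integrability on $C$. Take expectations given $C$. □

*Proof of Theorem 2.* Condition on $D_c$ and on which points of $D_f$ satisfy $C$. Then $\theta_c$ is fixed, and its $m_f$ test estimates are i.i.d. with mean $g(\theta_c)$. For i.i.d. samples that lie in $[A,B]$ [1], or that are normal [6], the mean exceeds the sample mean plus the corresponding width $w(m_f)$ with probability at most $\delta$. Returning an unacceptable model requires $g(\theta_c)>0>U(\theta_c)$, so it has probability at most $\delta$. □

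## B Proof of Theorem 3

We write "w.h.p." for "with probability tending to one." Fix $\gamma>0$ such that
$$3\gamma\le\xi/4\qquad\text{and}\qquad4\gamma<\ell_{\max}-\ell(\theta^\star).$$

**Step 1: Both bounds are accurate at any fixed model.** Given $C$, the standard deviations of the $Z_\theta$ have a common bound $v$. For `Hoeff`, take $v=B-A$. For `ttest`, choose $q>0$ with $\Pr(|R|/\beta(X,\widehat Y)\le q\mid C)\ge\frac12$. Since $\pi_\theta\le1$, every $Z_\theta+\tau$ puts mass at least $\frac12$ on $[-q,q]$. A normal density with standard deviation $\sigma$ is at most $1/(2\sigma)$, so $v=2q$ works.

By Chebyshev's inequality, $m_c,m_f\ge pN/2$ except with probability $O(1/N)$. Given which points satisfy $C$, an average of $m\ge 2$ estimates has expected distance at most $v/\sqrt m$ from $g(\theta)$, and $\mathbf E[\hat\sigma]\le v$. The quantiles $t_{1-\delta,k-1}$ are bounded in $k$. Markov's inequality therefore gives
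$$\sup_{\theta\in\Theta}\Big[\Pr\big(|U^+(\theta)-g(\theta)|\ge\gamma\big)+\Pr\big(|U(\theta)-g(\theta)|\ge\gamma\big)\Big]=O(N^{-1/2}).\tag{3}$$
Since $\theta_c$ is independent of $D_f$, (3) implies that $U(\theta_c)<g(\theta_c)+\gamma$ w.h.p. *It therefore suffices to show that $g(\theta_c)\le-\gamma$ w.h.p.*, for then $\theta_c$ is acceptable and passes the test.

**Step 2: Nearly optimal models look acceptable.** By (3) and Assumption 3, $U^+(\theta^\star)\le-\xi/4$ w.h.p. By Assumption 4, it follows that w.h.p.
$$\texttt{cost}(\theta_c)\le\texttt{cost}(\theta^\star)=\hat\ell(\theta^\star)\le\ell_{\max}-4\gamma .$$
On this event, every $\theta$ satisfies
$$\texttt{cost}(\theta)\le\texttt{cost}(\theta_c)+\gamma\quad\Longrightarrow\quad U^+(\theta)\le-3\gamma.\tag{4}$$
Indeed, in the first branch of (2) we have $U^+(\theta)\le-\xi/4\le-3\gamma$, and in the second we have $\ell_{\max}+U^+(\theta)\le\ell_{\max}-3\gamma$.

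**Step 3: The candidate is acceptable by a margin.**

*Case (a).* By (4) with $\theta=\theta_c$, it suffices to show that $g(\theta_c)\le U^+(\theta_c)+\gamma$ w.h.p. For `ttest`, a discrete normal variable is constant, so $U^+=g$. For `Hoeff`, let $P(z)$ be the probability of the data point $z$ given $C$, and let $\hat P(z)$ be its frequency among the $m_c$ points. For all $\theta$ simultaneously,
$$g(\theta)-U^+(\theta)\le\sum_z\big(P(z)-\hat P(z)\big)\big(Z_\theta(z)-A\big)\le(B-A)\sum_z\max\{P(z)-\hat P(z),0\}.$$
Each term of the last sum is at most $P(z)$ and tends to zero in probability. By dominated convergence, the expectation of the sum tends to zero, as required.

*Case (b).* Intersect the two partitions, and use the finite covers to cut the resulting pieces into finitely many cells of diameter at most $\gamma/K$. On each cell, both $g$ and `cost` vary by at most $\gamma$. Fix one representative per cell. By (3), w.h.p. $g\le U^++\gamma$ at all of these finitely many models. The representative $\theta'$ of the cell containing $\theta_c$ satisfies the premise of (4), so w.h.p.
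$$g(\theta_c)\le g(\theta')+\gamma\le U^+(\theta')+2\gamma\le-\gamma. \qquad\square$$

## C Proof of Theorem 4

**The problem.** Let $S$ be the set of points that are not atoms of $\mu$, and let $s:=\mu(S)>0$. Under a nonatomic probability measure, every measurable set splits into two parts of equal measure [5]. Repeated halving thus gives functions $h_1,h_2,\ldots:S\to\{0,1\}$ that are independent fair bits under $\mu(\cdot\mid S)$. For the uniform distribution on $[0,1]$, these can be the binary digits. Set them to zero outside $S$, and let $h_0\equiv0$.

Take $\Theta=\{0,1,2,\ldots\}$ with its usual metric, binary labels, and
$$\pi_\theta(x,1):=\frac{1+h_\theta(x)}3 .$$
Let $X$, $Y$, and $\widehat Y$ be independent, with $Y$ and $\widehat Y$ fair bits, so that $\beta\equiv\frac12$. Let $C$ always hold. The repercussion of predicting $\hat y$ is $\rho\hat y$, where $\rho:=24\xi/s$, and the tolerance is $\tau:=\rho/3+2\xi$. Then
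$$g(0)=-2\xi,\qquad g(\theta)=\rho s/6-2\xi=2\xi\quad(\theta\ge1).$$
Only model $0$ is acceptable. Let $\hat\ell(\theta)$ be the average over $D_c$ of the error probability $1-\pi_\theta(X_i,Y_i)$. Then $\ell\equiv\frac12$, and we take $\ell_{\max}=1$. The argument is unchanged if $\ell_{\max}$ is the largest sample loss.

**The assumptions hold.** The estimates $Z_\theta=2\rho\,\pi_\theta(X,1)\widehat Y-\tau$ lie in $[-\tau,2\rho-\tau]$, which gives Assumption 1. Both $g$ and `cost` are bounded by a constant independent of the data and of $n$. Distinct models are at distance at least one, so both functions are Lipschitz on all of $\Theta$. Since $\Theta$ is a countable cover of itself, Assumption 2 holds. Assumption 3 holds with $\theta^\star=0$, and Assumption 4 follows from the strong law of large numbers. On each dataset, `cost` takes finitely many values, so a minimizer exists.

**THEIA fails.** Among the indices of $D_c$, let
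$$J:=\{i:X_i\in S\},\qquad I:=\{i\in J:Y_i=1,\ \widehat Y_i=0\}.$$
The set $I$ is empty with probability $(1-s/4)^{n_c}\to0$. Given $I$ and $J$, the vectors $(h_\theta(X_i))_{i\in J}$, for $\theta\ge1$, are independent and uniform on $\{0,1\}^J$. Almost surely, then, some $\theta\ge1$ has $h_\theta(X_i)=1$ exactly when $i\in I$.

On $D_c$, this model differs from model $0$ only at points with $\widehat Y_i=0$, where both estimates equal $-\tau$. Hence
$$U^+(\theta)=U^+(0),\qquad\hat\ell(\theta)=\hat\ell(0)-\frac{|I|}{3n_c}.$$
By (3), $U^+(0)\le-\xi/4$ w.h.p. So w.h.p. $\texttt{cost}(\theta)<\texttt{cost}(0)$, and the only acceptable model is not selected. □

**The conditions in case (b).** The example above has one fixed piece and countable covers. Now give $\Theta$ the metric $|2^{-\theta}-2^{-\theta'}|$, under which every subset has finite covers. Assumption 2 still holds with the fixed, countable partition into singletons. It also holds with the finite partitions into level sets of $g$ and of `cost`, the second of which depends on the data. Thus each of these three relaxations makes case (b) false.

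## D Extensions

Nothing in this appendix is needed for Theorem 3.

**Proof of Theorem 5.** In both cases, $\Theta$ is totally bounded in a pseudometric $d$ for which every map $\theta\mapsto\pi_\theta(x,\hat y)$ is uniformly continuous. This is immediate in the compact case. For discrete $X$, list the possible pairs $(x_i,\hat y_i)$ and take
$$d(\theta,\theta'):=\sum_i2^{-i}\,|\pi_\theta(x_i,\hat y_i)-\pi_{\theta'}(x_i,\hat y_i)|.$$

Steps 1 and 2 of Appendix B apply with $v^2=\mathbf E[M^2\mid C]$. For Step 3, let $\omega_r:=\sup_{d(\theta,\theta')<r}|Z_\theta-Z_{\theta'}|$. This is measurable, since the supremum can be taken over a countable dense set. It is at most $2M$ and tends to zero pointwise as $r\to0$. Choose $r$ with $\mathbf E[\omega_r\mid C]<\gamma/2$, and a finite set $F\subseteq\Theta$ at distance less than $r$ from every model.

By the law of large numbers, the following hold w.h.p.:

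- $\mathrm{Avg}_c(\omega_r)\le\gamma/2$.
- $g(\theta')\le\mathrm{Avg}_c(Z_{\theta'})+\gamma/2$ for all $\theta'\in F$.
- $2|w(n_f)|\le\gamma/2$ for all models, since $\hat\sigma^2\le2\,\mathrm{Avg}_c(M^2)$.

Taking $\theta'\in F$ with $d(\theta_c,\theta')<r$ and using (4), we obtain
$$g(\theta_c)\le g(\theta')+\tfrac\gamma2\le\mathrm{Avg}_c(Z_{\theta'})+\gamma\le\mathrm{Avg}_c(Z_{\theta_c})+\tfrac{3\gamma}2\le U^+(\theta_c)+2\gamma\le-\gamma.\qquad\square$$

**Keeping the printed assumptions.** Assumptions 1–4 do suffice if the search is restricted. Fix a partition for $g$ as in Assumption 2, and list all points of the $1/j$-covers of its pieces, for $j\ge1$. By Lipschitz continuity, some listed model has $g<-\xi$; use it as $\theta^\star$. Minimize (2) over only the first $k_n$ listed models, where $k_n\to\infty$ and $k_n/\sqrt N\to0$. Steps 1 and 2 apply to the searched models for large $n$. A union bound in (3) gives $g(\theta_c)\le U^+(\theta_c)+\gamma\le-2\gamma$ w.h.p., so the restricted algorithm satisfies (1).

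**The other definition of $\ell_{\max}$.** Suppose $\ell_{\max}=\max_\theta\hat\ell(\theta)$, as in [11, Algorithm 2]. If some $\theta^\circ$ has $\ell(\theta^\circ)>\ell(\theta^\star)$, replace the second condition on $\gamma$ by $4\gamma<\ell(\theta^\circ)-\ell(\theta^\star)$. Assumption 4 then gives $\hat\ell(\theta^\star)\le\ell_{\max}-4\gamma$ w.h.p., and the proofs of Theorems 3 and 5 are otherwise unchanged.

Without such a model, this version can fail even when $|\Theta|=2$. Let $X$ be constant, $Y\equiv1$, and $\beta\equiv\frac12$, and let $C$ always hold. Let the repercussion equal the prediction. Take $\tau=1$, $\xi=\frac12$, $n_c=n_f=m$, and `Hoeff` with range $[-1,1]$. The two models are:

- $\theta^\star$, which always predicts $0$. Its loss is $1$, and its estimates all equal $-1$.
- $\theta_1$, which always predicts $1$. Its loss is $0$, and its estimates are fair signs.

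Assumptions 1–4 hold, and for large $m$ we have $\texttt{cost}(\theta^\star)=\ell_{\max}=1$. Thus $\theta_1$ is selected whenever
$$U^+(\theta_1)=\mathrm{Avg}_c(Z_{\theta_1})+\sqrt{8\ln(1/\delta)/m}<0 .$$
By the central limit theorem, the probability of this event has a positive limit. By symmetry, the test then rejects $\theta_1$ with probability at least $\frac12$, so (1) fails.
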